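# Likelihoods of All Segments in Keyword Spotting: near-linear approximation by total nonnegativity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to score every segment of an utterance against a keyword model when the score is the full likelihood, that is, the sum over all alignments. With $L$ states and $N$ frames, the sliding model method takes about $LN^2/2$ operations. The shortest path techniques that avoid this cost for Viterbi scores do not apply to sums.

We give near-linear deterministic algorithms for models whose transition matrix is totally nonnegative and has constant bandwidth. This class contains left-to-right chains without skips and CTC models. Costs count operations on real numbers. a) After $LN\,\mathrm{polylog}(N/\varepsilon)$ operations, the likelihood of any segment can be read with relative error $\varepsilon$ in $O(\log^3N+\log(1/\varepsilon))$ operations. The emission weights are arbitrary nonnegative numbers. b) When emission and self-loop weights are positive, the length-normalized and doubly normalized scores are optimized to within $\varepsilon$, for all end frames, in $\varepsilon^{-1}LN\,\mathrm{polylog}(N/\varepsilon)$ operations. With Viterbi scores, and phones that have bounded size or are chains without skips, the optimum is exact and costs $O(LN\log^2N)$. c) An arithmetic circuit for the exact likelihoods needs $\Omega(L^\omega)$ gates when $N=3L-1$, where $\omega$ is the exponent of matrix multiplication.

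## 1 Introduction

A keyword spotter that has no model of non-keyword speech must compare the keyword with every segment of the utterance. The *sliding model method* [20] restarts dynamic programming (DP) at each frame, at a cost quadratic in $N$. Silaghi [19] looks for the same optimum at the price of a few passes. His filler re-estimation finds the segment with the best average score along its best alignment. It took three Viterbi passes in his experiments, with a proven bound of $N$ passes. He also considers a score normalized both by phone durations and by the number of phones [3].

Those methods score a segment by one alignment. The probability that the model assigns to the segment is the sum over all alignments, and for this sum there is no optimality principle: a single pass can maximize over start frames or sum over alignments, but cannot do both. The difficulty persists with connectionist temporal classification (CTC) [9]. Lengerich and Hannun [13] keep the sum but evaluate it on a moving window of fixed length. Bluche, Primet and Gisselbrecht [4] consider all segments but use the best alignment, and then limit durations and subsample boundaries to save time.

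For best alignments in planar trellises, the whole table of segment scores is known to be cheap. Schmidt [18] and Klein [12] preprocess the trellis in near-linear time and answer each query in logarithmic time. Their methods rest on the fact that shortest paths can be chosen not to cross. For sums, the best method we know multiplies transfer matrices. Up to logarithmic factors, it takes $NL^{\omega-1+o(1)}$ operations for preprocessing and $L$ per query. The best announced bound on the exponent is $\omega\le 9/4$ [15].

Here we obtain the counterpart of Schmidt's result for sums, to any prescribed relative accuracy (Theorem 1). The preprocessing is within a polylogarithmic factor of one forward pass, and queries are polylogarithmic. The guarantee holds for every segment, however small its likelihood. The main step is an algorithm that represents the product of two totally nonnegative matrices, entry by entry to relative accuracy, in time nearly linear in the size of the *factors* (Theorem 2). We then solve the decision, segmentation and double normalization problems of [19] for full likelihoods. Finally, we show that an exact version of Theorem 1 by arithmetic circuits would imply $\omega=2$.

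## 2 Measures and Notations

A keyword model has states $1,\dots,L$. The indices $0$ and $L+1$ stand for the speech before and after the keyword. The transition weights are $P(i,j)\ge0$, for $0\le i\le L$ and $1\le j\le L+1$, with $P(0,L+1)=0$. The emission weight of state $j$ at frame $t$ is $p_t(j)\ge0$. No weights need be normalized. The likelihood of the segment from frame $b$ to frame $e$ is

$$F(b,e)=\sum_{q_b,\dots,q_e}P(0,q_b)\,p_b(q_b)\Big(\prod_{t=b+1}^{e}P(q_{t-1},q_t)\,p_t(q_t)\Big)P(q_e,L+1),\tag{1}$$

and $F(b,e)=0$ for $e<b$. Replacing the sum by a maximum gives the Viterbi score.

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We call the model a *TN model* if $P$ is TN and $P(i,j)=0$ for $|i-j|>\beta$, where $\beta\ge1$ is a constant.

For a chain with self-loops and no skips, $P$ is bidiagonal, hence TN. If single states may be skipped, $P$ is tridiagonal, and is TN exactly when its contiguous principal minors are nonnegative [16]. If no two adjacent states can both be skipped, this reduces to

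$$P(i,i+1)P(i+1,i+2)\ge P(i,i+2)P(i+1,i+1).$$

In CTC all permitted transitions have weight 1 and only blanks are skipped, so CTC models are TN models.

We call $\tilde a$ a *$\delta$-approximation* of $a\ge0$ if $\exp(-\delta)a\le\tilde a\le\exp(\delta)a$. For matrices this is meant entrywise, so zeros are preserved. Costs count arithmetic operations and comparisons on real numbers. Sections 5 and 6 also use $\ln$ and $\exp$. We write $\log$ for $\log_2$, and assume $N\ge2$ and $0<\varepsilon\le1$.

### 2.1 Normalized Scores

The *average score* of a segment is

$$\mathrm{AS}(b,e)=\frac{-\ln F(b,e)}{e-b+1}.\tag{2}$$

Suppose the keyword is a sequence of $\nu$ units (phones), each with its own model, with $L$ states in total. Let $c_u(b,e)$ be the negative logarithm of the likelihood, or of the Viterbi score, of unit $u$. The *doubly normalized score* at end frame $e$ is

$$\mathrm{DN}(e)=\min_{0\le t_0<\dots<t_\nu=e}\ \frac1\nu\sum_{u=1}^{\nu}\frac{c_u(t_{u-1}+1,t_u)}{t_u-t_{u-1}}.\tag{3}$$

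With one-state units, this is the criterion of [19, Section 6]. With $\nu=1$, it is the best average score of a segment ending at $e$.

## 3 Background

We use the following standard facts [7, 16].

* Products, submatrices and block diagonal sums of TN matrices are TN. So are matrices obtained by nonnegative scaling of rows and columns, or by repeating the last row or column.
* Matrices with all minors positive are dense among TN matrices.
* A nonsingular TN matrix is a product of nonnegative matrices, each diagonal except for at most one entry next to the diagonal.
* In the layered network of such a product, a minor is the total weight of the vertex-disjoint path families joining its rows to its columns.

Several ideas come from earlier work. Combining boundary-to-boundary tables by divide and conquer is due, for shortest paths, to Apostolico et al. [2]. Storing a matrix as a hierarchy of low-rank blocks follows Hackbusch [11]. We select rows and columns by local volume maximization, as in [8, 10]. The two-colour path argument in Lemma 2 is adapted from the Temperley–Lieb analysis of Rhoades and Skandera [17].

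## 4 Segment Likelihoods by Block Compression

**Theorem 1 (all segments)** *Let $\lambda=\log^3N+\log(1/\varepsilon)$. For any TN model and any nonnegative emission weights, a deterministic algorithm builds in $O(LN\lambda^9\log N)$ operations a structure that returns an $\varepsilon$-approximation of any $F(b,e)$ in $O(\lambda)$ operations.*

The algorithm multiplies approximate tables along the time axis. Their errors accumulate, so each multiplication must be very accurate at little extra cost. The next theorem provides this.

**Theorem 2 (implicit product)** *Let $A$ and $B$ be TN matrices of sizes $m\times\ell$ and $\ell\times n$. Let $s$ be the least power of two that is at least $\max(m,n,2)$, and put*

$$\rho=(16s)^5,\qquad \Gamma=\rho^{1+\lceil\log\ell\rceil}.$$

*Given $\delta$-approximations of $A$ and $B$, with $0<\delta\le1/\Gamma$, one can build in $O(\ell s\log^9(1/\delta))$ operations a structure that returns a $\Gamma\delta$-approximation of any entry of $AB$ in $O(\log(1/\delta))$ operations.*

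The approximations need not be TN. Also, $\ell s$ may be much smaller than the number $mn$ of entries represented.

### 4.1 Flat Squares

Let a TN matrix $H$ be positive on the rectangle $R=[i_0,i_1]\times[k_0,k_1]$. Define

$$\mathrm{bend}(R)=\ln\frac{H(i_0,k_0)H(i_1,k_1)}{H(i_0,k_1)H(i_1,k_0)}.$$

The bend is a sum of nonnegative terms, one for each adjacent $2\times2$ submatrix of $R$. Hence, for all $(i,k)\in R$,

$$H(i,k)=\frac{H(i,k_0)H(i_0,k)}{H(i_0,k_0)}\exp(\theta_{ik}),\qquad 0\le\theta_{ik}\le\mathrm{bend}(R).\tag{4}$$

A rectangle of small bend is thus close to rank one in relative terms. The first lemma says that a small inner dimension forces most squares to be of this kind.

**Lemma 1 (few bent squares)** *Let $H=AB$ be $s\times s$, where $s$ is a power of two and $A,B$ are TN with inner dimension $\ell$. Let $0<\gamma\le1$. Among the aligned dyadic squares of side $h$ on which $H$ is positive, at most $8\ell s/(\gamma h)$ have bend greater than $\gamma$.*

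Suppose we split the matrix recursively into quarters, splitting only squares of bend greater than $\gamma$. Each split of a square of side $h$ creates squares of total side $2h$. The sides of all squares created therefore sum to at most

$$s+16\ell s\log s/\gamma.\tag{5}$$

Reaching high accuracy by splitting alone would be too expensive. We split only until the bend is a constant, and then use the minors of higher order.

**Lemma 2 (opposite corners)** *Let $K$ be a $2r\times2r$ TN matrix with entries at most 1. Let $B$ and $C$ be its upper right and lower left $r\times r$ blocks. Then $\det B\,\det C\le 2^{-r^2}(2r)!$.*

**Lemma 3 (compressing a flat square)** *Let $K$ be an $h\times h$ TN matrix. Suppose we can read the entries of $\tilde K$, where $|K-\tilde K|\le\delta$ entrywise and both matrices have entries in $[1/8,1]$. Assume $0<\delta\le(16h)^{-5}$. With $O(h\log^6(1/\delta))$ operations and reads, one can build a structure that returns any entry of $K$ with additive error at most $2^{15}h^5\delta$. A query takes $O(\log(1/\delta))$ operations and no further reads.*

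The proofs of these three lemmas are in the Appendix.

### 4.2 Multiplication by Doubling the Inner Dimension

For an interval $J$ of inner indices, let $H_J=A[\cdot,J]\,B[J,\cdot]$. This matrix is TN, and it is the sum of the matrices for the two halves of $J$. Algorithm 1 uses the structures for the halves to read the few entries needed to compress the sum.

```
function Product(J)
    if J = {j} then return column j of Ã and row j of B̃;
    build Product(J1) and Product(J2) for the halves of J;
    let H̃(i,k) be the sum of their two answers;
    Q := { the whole s × s square };
    while Q is not empty do
        remove a square R from Q;
        if the bend of R, measured on H̃, exceeds ln 3
            then put the four quarters of R in Q;
            else rescale R by (6) and compress it by Lemma 3;
    return the tree of squares and their compressed forms;
```

Algorithm 1: Implicit product of positive TN matrices.

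**Proof of Theorem 2.** First suppose that $A$ and $B$ are positive. Repeat rows of $A$ and columns of $B$ so that the product is $s\times s$. We show that the structure at height $t$ of the recursion gives $2\delta\rho^t$-approximations. This is clear for $t=0$.

Let $\tilde H$ be a $\delta'$-approximation of $H=H_J$, where $\delta'=2\delta\rho^{t-1}$. Then $\rho\delta'\le1$, and in particular $\delta'\le1/100$. Measured bends are within $4\delta'$ of true ones. A square that is split therefore has bend greater than 1, and a square that is kept has bend at most $1.14$. On a kept square put

$$K(i,k)=\frac{H(i,k)\,\tilde H(i_0,k_0)}{4\,\tilde H(i,k_0)\,\tilde H(i_0,k)},\tag{6}$$

and define $\tilde K$ likewise, with $\tilde H(i,k)$ in place of $H(i,k)$.

The matrix $K$ is a row and column scaling of a submatrix of $H$, so it is TN. By (4), the entries of $K$ and $\tilde K$ lie between $\frac14\exp(-0.04)$ and $\frac14\exp(1.18)$, hence in $[1/8,1]$. It follows that $|K-\tilde K|\le\delta'$. Lemma 3 gives relative error at most $2^{18}s^5\delta'\le1/4$. Undoing the scaling gives a $\rho\delta'$-approximation of $H$, which completes the induction.

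Both $\log s$ and $\log\ell$ are $O(\log(1/\delta))$. A query descends the tree of squares and consults one compressed square, so it costs $O(\log(1/\delta))$. By (5) with $\gamma=1$, the squares for $J$ have total side $O(|J|s\log s)$. Each unit of side costs $O(\log^6(1/\delta))$ operations and queries to the two halves. Summing over the $O(\log(2\ell))$ levels gives the stated bound.

Now allow zeros. If either factor vanishes there is nothing to do. Otherwise scale the given approximations $\tilde A,\tilde B$ to have entries at most 1, and let $\tau$ be the product of their smallest positive entries. Each entry of $\tilde A\tilde B$ is then zero or at least $\tau$. With $Z$ the shift matrix of the appropriate size, put

$$G=(I-\theta Z)^{-1}(I-\theta Z^{\mathsf T})^{-1},\qquad\theta=\frac{\delta\tau}{16\ell}.$$

This matrix is positive and TN, and can be applied to a vector in linear time. It satisfies $G\ge I$ entrywise, and its row and column sums are at most $(1-\theta)^{-2}$.

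The matrices $\tilde A'=G\tilde AG$ and $\tilde B'=G\tilde BG$ are $\delta$-approximations of the positive TN matrices $GAG$ and $GBG$. Entrywise,

$$0\le\tilde A'\tilde B'-\tilde A\tilde B\le\ell\big((1-\theta)^{-8}-1\big)\le\delta\tau.$$

Run Algorithm 1 on $\tilde A',\tilde B'$. At a positive entry of $AB$, the answer is an approximation with parameter $2\delta\rho^{\lceil\log\ell\rceil}+5\delta\le\Gamma\delta$, and it is at least $\tau\exp(-1)$. At a zero entry, the answer is at most $\delta\tau\exp(1)<\tau/3$. We therefore replace answers below $\tau/3$ by zero. □

### 4.3 Doubling the Time Interval

**Proof of Theorem 1.** We may assume $L=O(N)$, since otherwise the bandwidth makes $F$ identically zero. Add dummy frames with emission weights 1, so that the number of frames is a power of two between $N+1$ and $2N$.

Let $S_t(i,j)=P(i,j)p_t(j)$, with $p_t(L+1)=1$. This matrix is TN. Its row 0 represents an *entry* at frame $t$. Its column $L+1$ represents an *exit* at frame $t$, which ends a segment at frame $t-1$.

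For an interval $W$ of frames, define three tables of total path weights:

* $\mathit{In}_W$, from an entry in $W$ to a state at the last frame of $W$;
* $\mathit{Mid}_W$, from a state just before $W$ to a state at the last frame of $W$;
* $\mathit{Out}_W$, from a state just before $W$ to an exit in $W$.

These tables are TN when entries and exits are listed in decreasing order of time. To see this, arrange the entries of $W$ on a line, followed by the states. Frame $t$ replaces the consecutive items (entry $t$, states $1,\dots,L$) by (states $1,\dots,L$, exit $t$). The matrix from (entries, states) to (states, exits) is therefore a product of matrices $I\oplus S_t\oplus I$. The three tables are submatrices of this product. For $W$ the whole utterance, so is $F$, which is thus TN as well.

For a dyadic interval with halves $W_1,W_2$, each of length $w$,

$$\mathit{In}=\begin{bmatrix}\mathit{In}_2\\ \mathit{In}_1\mathit{Mid}_2\end{bmatrix},\qquad \mathit{Mid}=\mathit{Mid}_1\mathit{Mid}_2,\qquad \mathit{Out}=\begin{bmatrix}\mathit{Mid}_1\mathit{Out}_2&\mathit{Out}_1\end{bmatrix}.\tag{7}$$

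Moreover,

$$F(b,e)=(\mathit{In}_1\mathit{Out}_2)(b,e+1)\qquad\text{for } b\in W_1,\ e+1\in W_2.\tag{8}$$

We call (8) the *block* of this interval. Each pair $b\le e$ belongs to exactly one block.

Compute (7) from the bottom up by Theorem 2, reading out every entry that the bandwidth allows to be nonzero. Keep each block (8) in implicit form. Up to the factor $\log^9(1/\delta)$, an interval costs $O(Lw)$. This is immediate for (8), and for (7) when $w\ge L$.

When $w<L$, the tables $\mathit{Mid}_i$ have bandwidth $\beta w$. Cutting the rows into groups of $w$ reduces their product to $\lceil L/w\rceil$ products of size $O(w)$. The tables $\mathit{In}_1$ and $\mathit{Out}_2$ involve only $O(w)$ states, so the other two products in (7) also have size $O(w)$.

There are $O(\log N)$ levels. Each multiplies the error parameter by at most $N^{O(\log N)}$. It suffices to start from $\delta=\varepsilon N^{-C\log^2N}$ for a large constant $C$, and then $\log(1/\delta)=O(\lambda)$. A query finds its block and reads one entry. □

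## 5 Decision and Best Segment

Once the structure is built, any threshold can be tested at all end frames without returning to the trellis. Let $\Lambda=\ln(2\beta+1)+3\max|\ln x|$, where the maximum is over all nonzero transition and emission weights $x$.

**Corollary 1.1** *For a TN model, after $LN\,\mathrm{polylog}(N/\varepsilon)$ operations, any threshold $T$ can be tested in $N\,\mathrm{polylog}(N/\varepsilon)$ operations. The test marks every $e$ with $\min_b\mathrm{AS}(b,e)\le T$. For each marked $e$ it returns a $b$ with $\mathrm{AS}(b,e)\le T+\varepsilon$. If $F$ is not identically zero, $O(\log(2\Lambda/\varepsilon))$ tests find a segment whose average score is within $2\varepsilon$ of the best.*

**Proof.** Put $d=\lfloor\log N\rfloor+1$, and apply Theorem 1 with accuracy $\delta=\varepsilon/(2d+2)$. The matrix $R(e,b)=F(b,e)\exp(T(e-b+1))$ is TN. Delete its zero rows, which one forward pass with all entries open identifies.

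We use monotone matrix search [1]. In the middle row $e$, scan the current column range and select the $b$ with the largest approximate entry. Recurse on earlier rows with columns at most $b$, and on later rows with columns at least $b$. This takes $O(N\log N)$ queries.

For $e'<e$ and $b'>b$ in the current range,

$$R(e',b')R(e,b)\le R(e',b)R(e,b')\le\exp(2\delta)R(e',b)R(e,b).$$

The same holds for $e'>e$ and $b'<b$. So each restriction of the range, and the final scan, loses at most a factor $\exp(2\delta)$ in a row's maximum. In particular these maxima stay positive, and the selected entry is within a factor $\exp(2d\delta)$ of the maximum of its row.

Mark $e$ when its selected approximate entry is at least $\exp(-(2d+1)\delta)$. A row whose maximum is at least 1 is marked. In a marked row the selected true entry is at least $\exp(-\varepsilon)$, which gives $\mathrm{AS}(b,e)\le T+\varepsilon$.

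A segment of $n$ frames has at most $(2\beta+1)^n$ alignments, each a product of $2n+1$ weights. Hence all finite average scores lie in $[-\Lambda,\Lambda]$. Bisect this interval down to width $\varepsilon$, keeping the last segment returned. □

## 6 Double Normalization

We have $\mathrm{DN}(e)=D_\nu(e)/\nu$, where $D_0=0$ and

$$D_u(e)=\min_{0\le t<e}\Big(D_{u-1}(t)+\frac{c_u(t+1,e)}{e-t}\Big).\tag{9}$$

Direct evaluation is quadratic in $N$. The tests of Section 5 do not suffice, because each phone and each end frame has its own optimal average.

We cover the table $c_u$ by squares on which it is a function of the start plus a function of the end, and treat each square geometrically. The geometric step is a standard linearization. The closest earlier result is that of Liu and Chao [14], who find $k$ disjoint segments of length at least $l$ with maximum sum of averages in $O(n+k^2l\log l)$ time. Their setting corresponds to one-state units.

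**Lemma 4 (additive costs)** *Given reals $d_t,x_t$ for $h$ frames $t$, after $O(h\log(2h))$ operations one can find*

$$\min_t\Big(d_t+\frac{x_t+y}{e-t}\Big),$$

*and a minimizer, in $O(\log(2h))$ operations, for any real $y$ and any $e$ later than all these frames.*

**Proof.** A number $z$ is at most this minimum exactly when

$$ze-y\le d_te+tz+(x_t-td_t)\quad\text{for all }t.$$

This says that the point $(e,z,ze-y)$ lies in the convex polyhedron

$$\{(\xi_1,\xi_2,\xi_3):\ \xi_3\le d_t\xi_1+t\xi_2+x_t-td_t\ \text{ for all }t\}.$$

As $z$ increases, the point moves along a line. The minimum is the value of $z$ at which it leaves the polyhedron. The Dobkin–Kirkpatrick hierarchy [6] of an intersection of $h$ halfspaces in $\mathbb R^3$ answers such line queries within the stated bounds. □

**Theorem 3 (normalized decoding)**

*a) Suppose the units are TN models with positive emission and self-loop weights, and $c_u=-\ln F_u$. In $\varepsilon^{-1}LN\,\mathrm{polylog}(N/\varepsilon)$ operations one can solve (3) exactly, for all $e$, for costs $\hat c_u$ with $|\hat c_u-c_u|\le\varepsilon$. Infinite costs are unchanged. In particular, every finite $\mathrm{DN}(e)$ is found to within $\varepsilon$.*

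*b) Suppose the costs are Viterbi costs, and each unit either has bounded size (with any topology) or is a chain without skips. Then all $\mathrm{DN}(e)$ are found exactly in $O(LN\log^2N)$ operations.*

**Proof.** a) Consider a unit with $k$ states, and apply Theorem 1 with accuracy $\varepsilon/16$. By the positivity assumptions, $F_u(b,e)>0$ exactly when the segment length reaches a fixed minimum.

Split each block (8) recursively into quarters. Discard squares that are entirely zero. Split squares that contain both zero and positive entries. Split positive squares whose measured bend exceeds $\varepsilon/2$.

In a block of side $w$, the mixed squares of side $h$ lie on at most two diagonals, so there are $O(w/h)$ of them. A positive square that is split has true bend greater than $\varepsilon/4$. By Lemma 1, the squares of the block have total side $O(kw\log(2w)/\varepsilon)$. Over all blocks this is $O(kN\log^2N/\varepsilon)$.

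A square that is kept has true bend at most $3\varepsilon/4$. Evaluate the fraction in (4) with approximate entries and take its negative logarithm. This gives $\hat c_u(b,e)=x(b)+y(e)$, with error at most $3\varepsilon/4+3\varepsilon/16<\varepsilon$.

Apply Lemma 4 to each kept square with $d_t=D_{u-1}(t)$, omitting infinite values. For each $e$, take the least answer. This evaluates (9) for $\hat c_u$. Summing over the units gives the cost, and the stored minimizers give the segmentations.

b) The Viterbi form of (8) is

$$c_u(b,e)=\min_{1\le j\le k}\big(x_j(b)+y_j(e)\big),$$

where $j$ is the state at the last frame of $W_1$. For bounded $k$, one backward and one forward Viterbi pass per state give all $x_j,y_j$ in $O(w)$ operations.

For a chain without skips we may assume $k\le N$. The values $x_j(b),y_j(e)$ are $O(kw)$ distances between vertices on the outer faces of two planar graphs of size $O(kw)$. Klein's algorithm [12] gives them in $O(kw\log N)$ operations. Its lengths can be made nonnegative by adding a constant per frame, and missing edges can be given a large finite length.

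In both cases, apply Lemma 4 once for each $j$, omitting infinite values. A block costs $O(kw\log N)$, so the unit costs $O(kN\log^2N)$. □

## 7 The Cost of Exact Likelihoods

For $N=\Theta(L)$, evaluating (7) and (8) by fast matrix multiplication gives all likelihoods exactly in $L^{\omega+o(1)}$ operations. Theorem 1 approximates all of them in $L^2\,\mathrm{polylog}(L/\varepsilon)$ operations. The exact exponent cannot be lowered by arithmetic circuits.

**Theorem 4 (exact table)** *Take the chain without skips with $L\ge2$ states and all permitted transition weights equal to 1, and let $N=3L-1$. An arithmetic circuit that computes all $F(b,e)$ from the emission weights has at least $L^\omega/3$ multiplications and divisions.*

**Proof.** Represent state $y$ at frame $x+y-1$ by the lattice point $(x,y)$. Alignments become paths with unit steps to the right or upward.

Consider starts $(b,1)$ with $b\le L$, and ends $(x,L)$ with $L<x\le2L$. Every such path crosses once from column $L$ to column $L+1$. The corresponding $L\times L$ table is therefore $X(p)Y(p')$, where $p$ and $p'$ are the $L^2$ emission weights in columns $1,\dots,L$ and $L+1,\dots,2L$ respectively.

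The entry $X(b,y)$ involves only points $(x',y')$ with $x'\ge b$ and $y'\le y$. At positive weights, its derivative with respect to the weight of $(b,y)$ is positive. The Jacobian of $X$ is thus triangular and nonsingular. By symmetry, so is the Jacobian of $Y$.

Choose a positive point at which no divisor of the circuit vanishes. The mixed second derivative of the table there is the bilinear map

$$(u,v)\mapsto dX(u)\,dY(v).$$

Up to invertible linear changes of its arguments, this is $L\times L$ matrix multiplication.

Now propagate first and mixed second derivatives through the circuit, as in Strassen's elimination of divisions [5]. A multiplication introduces at most two products of a linear form in $u$ with a linear form in $v$. A division introduces at most three, and other gates introduce none. The bilinear rank of matrix multiplication is at least $L^\omega$ [5], and the bound follows. □

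## 8 Conclusions

For TN models, including chains without skips and CTC, one near-linear computation represents the full likelihoods of all segments to high relative accuracy. The table that the sliding model method builds at quadratic cost can then be queried, thresholded and optimized in near-linear time. With positive emission and self-loop weights, double normalization is also near-linear, with an extra factor $1/\varepsilon$.

These results are asymptotic. The powers of the logarithms are large, bit complexity is not analyzed, and we report no experiments. We leave open whether the factor $1/\varepsilon$ in Theorem 3 can be made polylogarithmic, and whether Theorem 1 extends to banded models that are not TN.

## A Appendix

**Proof of Lemma 1 (few bent squares).** By density and continuity, we may assume that $A$ and $B$ are positive. For each entry of $H$, define a distribution on the inner indices, and its mean:

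$$\pi_{ik}(j)=\frac{A(i,j)B(j,k)}{H(i,k)},\qquad\mu(i,k)=\sum_j j\,\pi_{ik}(j)\in[1,\ell].$$

Fix $R=[i_0,i_1]\times[k_0,k_1]$, and write $\pi_0=\pi_{i_0k_0}$ and $\pi_1=\pi_{i_1k_1}$. The functions

$$f(j)=\frac{A(i_1,j)}{A(i_0,j)},\qquad g(j)=\frac{B(j,k_1)}{B(j,k_0)}$$

are nondecreasing, because $2\times2$ minors are nonnegative. Let $\mathbb E$ denote expectation under $\pi_0$. The ratio $\varphi=\pi_1/\pi_0=fg/\mathbb E[fg]$ is nondecreasing and has mean 1. So every number

$$\Delta_c=\sum_{j\le c}(\pi_0(j)-\pi_1(j))$$

is nonnegative. These numbers sum to $\Delta=\mu(i_1,k_1)-\mu(i_0,k_0)$. Hence $\mu$ is nondecreasing in each argument. Also, $\mathbb E(1-\varphi)_+$ equals one of the $\Delta_c$, so it is at most $\Delta$.

Let $j,j'$ be independent with distribution $\pi_0$. Since $f(j)g(j')\ge(fg)(\min(j,j'))$,

$$\exp(-\mathrm{bend}(R))=\frac{\mathbb Ef\;\mathbb Eg}{\mathbb E[fg]}\ge\mathbb E\min(\varphi(j),\varphi(j'))\ge1-2\,\mathbb E(1-\varphi)_+\ge1-2\Delta.$$

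If $\mathrm{bend}(R)>\gamma$, then $\Delta>(1-\exp(-\gamma))/2\ge\gamma/4$.

Along a diagonal of aligned squares both coordinates increase, so their increments $\Delta$ sum to less than $\ell$. Each diagonal thus has at most $4\ell/\gamma$ squares of bend greater than $\gamma$. There are fewer than $2s/h$ diagonals. □

**Proof of Lemma 2 (opposite corners).** We prove $\operatorname{per}K\ge2^{r^2}\det B\det C$ for every $2r\times2r$ TN matrix. The lemma follows because $\operatorname{per}K\le(2r)!$ when the entries are at most 1. By continuity, we may assume that $K$ is nonsingular.

Represent $K$ by the layered network of Section 3, with sources and sinks numbered $1,\dots,2r$. Within a layer, edges do not cross.

The product $\det B\det C$ is the total weight of pairs of path families. The *red* family is vertex-disjoint and joins sources $1,\dots,r$ to sinks $r+1,\dots,2r$. The *blue* family is vertex-disjoint and joins the remaining sources to the remaining sinks. The permanent is the total weight of all $2r$-tuples of paths, one from each source, that end at distinct sinks.

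Fix the edge multiset $\mathcal H$ of a red-blue pair. Each of its vertices and edges is single or double, and the sources and sinks are single. The double vertices and edges form disjoint directed paths. Let $M$ be their number. Each begins with a *merge* of two single edges and ends with a *fork* into two single edges. Exactly $2^M$ tuples in the permanent have multiset $\mathcal H$, since at each fork we choose which path takes which edge.

In each layer, rank the $2r$ edges of $\mathcal H$ in their planar order, counting multiplicity. Link two single edges in the following cases:

* They are consecutive through a single vertex. They then have the same rank and colour.
* They form a merge, or they form a fork. They then have adjacent ranks and opposite colours.

The links divide the single edges into $2r$ open chains and some number $z$ of closed chains. The colour of one edge determines the colours of its chain. On open chains the colours are fixed by the sources and sinks. So at most $2^z$ red-blue pairs have multiset $\mathcal H$.

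Traverse red edges forward and blue edges backward. This orients every chain consistently. Open chains start at red sources and blue sinks, whose ranks are $1,\dots,r$, each occurring twice. They end at red sinks and blue sources, whose ranks are $r+1,\dots,2r$, each occurring twice. Their total change of rank is $2r^2$, so they contain at least $2r^2$ merge or fork links. Each closed chain contains at least two such links. There are $2M$ in all, so $M\ge r^2+z$.

Thus $\mathcal H$ contributes to the permanent at least $2^{r^2}$ times what it contributes to $\det B\det C$. Summing over $\mathcal H$ proves the claim. □

**Proof of Lemma 3 (compressing a flat square).** Put

$$\eta=200h^4\delta\le1/8,\qquad r=\lfloor2\log(1/\delta)\rfloor+1.$$

Note that $\log h=O(r)$.

*Step 1: one submatrix.* Let $X$ be a $p\times q$ submatrix of $K$. For a row set $I$ and a column set $J$ of equal size $k\le h$, write

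$$G=X[I,J],\quad U=X[\cdot,J]\,G^{-1},\quad V=G^{-1}X[I,\cdot],\quad S=X-U\,X[I,\cdot].$$

The columns of $U$ are indexed by $I$. Tildes denote the same quantities computed from $\tilde K$. Algorithm 2 always applies the first rule that is applicable.

```
function Cross(X̃)
    let I and J consist of any one row and any one column;
    repeat
     1. if some |G̃⁻¹(j,i)| > 2/η, delete i from I and j from J;
     2. if some |Ũ(i,a)| > 2, replace a by i in I;
        if some entry of |Ṽ| exceeds 2, exchange columns likewise;
     3. if k = r, return LARGE;
     4. for each a in I, call the first and the last row i with
        |Ũ(i,a)| ≥ 1/(8k) test rows;
        if |S̃(i,j)| > 2η for a test row i, add i to I and j to J;
     5. return the factors Ũ and X̃[I,·];
```

Algorithm 2: Low-rank approximation from a few test rows.

By Cramer's rule and the Schur complement formula, every change of $I,J$ more than doubles $|\det\tilde G|/\eta^k$. This quantity starts at 1 or more and never exceeds $(r/\eta)^r$. So there are $O(r^2)$ changes. Rule 1 never applies when $k=1$. Each round costs $O((p+q)r^2)$, and a call costs $O((p+q)r^4)$.

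*Step 2: the effect of noise.* On return, rules 1 and 2 do not apply. Hence $\|\tilde G^{-1}\|_2\le2k/\eta$. Since $\|G-\tilde G\|_2\le k\delta$, the least singular value of $G$ satisfies

$$\sigma_{\min}(G)\ge\eta/(4k).\tag{10}$$

With $E=X-\tilde X$, we have $(U-\tilde U)G=E[\cdot,J]-\tilde U\,E[I,J]$. The entries on the right have absolute value at most $3k\delta$. By (10), entrywise,

$$|U-\tilde U|\le12k^{5/2}\delta/\eta\le1/(16k),\qquad\text{and so }|U|\le3.\tag{11}$$

Border $G$ by row $i$ and column $j$ of $X$. Multiply the result by $(-U(i,\cdot),1)$ on the left and by $(-\tilde V(\cdot,j),1)^{\mathsf T}$ on the right. This gives $S(i,j)$. The same multiplication applied to the bordered $\tilde G$ gives $\tilde S(i,j)$. Therefore

$$|S-\tilde S|\le(1+3k)(1+2k)\delta\le\eta.\tag{12}$$

*Step 3: the test rows control all rows.* Let $a\in I$ and $i,i'\notin I$, with $i$ strictly between $a$ and $i'$. We claim that, for every column $j$,

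$$|S(i,j)|\,|U(i',a)|\le|S(i',j)|\,|U(i,a)|.\tag{13}$$

Both sides vanish if $j\in J$. Otherwise put $I_0=I\setminus\{a\}$ and define the nonnegative minors

$$[x]=\det X[I_0\cup\{x\},J],\qquad[xy]=\det X[I_0\cup\{x,y\},J\cup\{j\}],$$

with indices in increasing order. The three-term Plücker relation [7] reads

$$[i]\,[ai']=[i']\,[ai]+[a]\,[ii'].$$

Since $|U(x,a)|=[x]/[a]$ and $|S(x,j)|=[ax]/[a]$, dropping the last term gives (13).

Suppose the call returns factors, and take a row $i\notin I$. We have $\tilde X[i,J]=\tilde U(i,\cdot)\tilde G$, and all entries of $\tilde X$ lie in $[1/8,1]$. So some $a\in I$ has $|\tilde U(i,a)|\ge1/(8k)$. Let $i'$ be the test row for $a$ on the same side of $a$ as $i$. Then $i'\notin I$, and either $i'=i$ or $i$ lies strictly between $a$ and $i'$.

By (11), $|U(i',a)|\ge1/(16k)$. By (12) and rule 4, $|S(i',j)|\le3\eta$. Now (13) gives $|S(i,j)|\le144k\eta$. Rows in $I$ have zero residual. The product of the returned factors is $\tilde X-\tilde S$, which differs from $X$ by at most

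$$144k\eta+\eta+\delta\le146h\eta\le2^{15}h^5\delta.$$

*Step 4: opposite corners are not both LARGE.* Suppose that two submatrices both return LARGE, and that one lies strictly above and to the right of the other. Then $r\le h$. By (10), each has an $r\times r$ minor of at least $(\eta/4r)^r$. Lemma 2 gives

$$(\eta/4r)^{2r}\le2^{-r^2}(2r)^{2r}.$$

Hence $2^{r/2}\le8r^2/\eta<1/\delta$, contrary to the choice of $r$.

*Step 5: the hierarchy.* A block with one row is stored explicitly. In any other block, number the columns $1,\dots,q$ and halve the rows. Let $X_c$ consist of the upper rows and the columns after $c$.

Binary search finds $c\in[1,q]$ such that $X_c$ is empty or returns factors, while either $c=1$ or $X_{c-1}$ returns LARGE. The search maintains these two conditions at the two ends of its interval, so it needs no monotonicity.

By Step 4, the submatrix formed by the lower rows and the columns before $c$ is empty or returns factors. Store the factors of these two corners. Recurse on the upper rows with columns $1,\dots,c$, and on the lower rows with columns $c,\dots,q$.

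At each of the $O(\log(2h))$ depths, the blocks have $O(h)$ rows and columns in total. Each block makes $O(\log(2h))$ calls to Cross. The construction therefore costs $O(hr^4\log^2(2h))=O(hr^6)$. A query descends to the piece containing its entry and evaluates one inner product of length less than $r$. □

## References

[1] A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2, 1987.

[2] A. Apostolico, M. Atallah, L. Larmore, and S. McFaddin. Efficient parallel algorithms for string editing and related problems. *SIAM J. Comput.*, 19, 1990.

[3] G. Bernardis and H. Bourlard. Improving posterior based confidence measures in hybrid HMM/ANN speech recognition systems. In *ICSLP*, 1998.

[4] T. Bluche, M. Primet, and T. Gisselbrecht. Small-footprint open-vocabulary keyword spotting with quantized LSTM networks. arXiv:2002.10851, 2020.

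[5] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[6] D. Dobkin and D. Kirkpatrick. Determining the separation of preprocessed polyhedra: a unified approach. In *ICALP*, 1990.

[7] S. Fomin and A. Zelevinsky. Total positivity: tests and parametrizations. *Math. Intelligencer*, 22, 2000.

[8] S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

[9] A. Graves, S. Fernández, F. Gomez, and J. Schmidhuber. Connectionist temporal classification. In *ICML*, 2006.

[10] M. Gu and S. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 17, 1996.

[11] W. Hackbusch. A sparse matrix arithmetic based on H-matrices, Part I. *Computing*, 62, 1999.

[12] P. Klein. Multiple-source shortest paths in planar graphs. In *SODA*, 2005.

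[13] C. Lengerich and A. Hannun. An end-to-end architecture for keyword spotting and voice activity detection. arXiv:1611.09405, 2016.

[14] H.-F. Liu and K.-M. Chao. On locating disjoint segments with maximum sum of densities. *Algorithmica*, 54, 2009.

[15] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[16] A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.

[17] B. Rhoades and M. Skandera. Temperley–Lieb immanants. *Annals of Combinatorics*, 9, 2005.

[18] J. P. Schmidt. All highest scoring paths in weighted grid graphs and their application to finding all approximate repeats in strings. *SIAM J. Comput.*, 27, 1998.

[19] M. C. Silaghi. Iterative segmentation in keyword spotting: relation to fractional programming. Technical Report CS-2005-13, Florida Institute of Technology, 2005.

[20] J. Wilpon, L. Rabiner, C.-H. Lee, and E. Goldman. Application of hidden Markov models of keywords in unconstrained speech. In *ICASSP*, 1989.
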